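# GAUSSIAN CONCENTRATION WITHOUT GAUSSIAN APPROXIMATION FOR MAXIMA OF SELF-NORMALIZED SUMS

Claude

*Autonomous unpublished manuscript*

Under marginal moment bounds alone, the maximum of coordinatewise self-normalized sums can lie arbitrarily far from the Gaussian maximum with the same covariance (Wu, 2026). We ask whether it can also fluctuate more than a single standard normal variable. With bounded moments of order $2+\tau\le4$, arbitrary coordinate dependence and $\log p=o(n^{\tau/2})$, it cannot. The absolute maximum has variance at most $1+o(1)$, its upper tail has the Gaussian exponent, and, if it diverges, it obeys the Gaussian isoperimetric inequality in the limit. The constant and the range of dimensions are sharp. The underlying bounds involve no envelope and allow infinitely many coordinates. We also show that the sample correlation matrix bounds the location of the maximum up to the sharp factor $\sqrt{2\pi}$. Without this factor, the multiplier bootstrap test can have size tending to one.

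*MSC2020 subject classifications.* Primary 60E15; secondary 60F10, 62F40.

*Keywords and phrases.* Concentration, self-normalization, isoperimetry, multiplier bootstrap, rare observations.

## 1. Introduction

Consider iid rows $X_{n1},\dots,X_{nn}$ with $p_n\le\infty$ coordinates. For fixed $0<\tau\le2$ and $K<\infty$, assume throughout that

$$\mathbb EX_{nij}=0,\qquad \mathbb EX_{nij}^2=1,\qquad \mathbb E|X_{nij}|^{2+\tau}\le K. \tag{1.1}$$

Dependence within a row is unrestricted. With $0/0=0$, put

$$S_{nj}=\sum_{i=1}^nX_{nij},\quad V_{nj}^2=\sum_{i=1}^nX_{nij}^2,\quad M_n=\sup_j\frac{|S_{nj}|}{V_{nj}}\le\sqrt n,\quad \mu_n=1+\mathbb EM_n. \tag{1.2}$$

Let $H_n$ be the absolute maximum of a centered Gaussian vector with the covariance of a row. Let $G$ be standard normal, with density $\phi$ and distribution function $\Phi=1-\overline\Phi$.

Qiu, Chen and Shao (2025) conjectured that $M_n$ and $H_n$ have equivalent tails in the Cramér range. Wu (2026) disproved this. In two of his examples $H_n\Rightarrow|G|$, whereas $M_n\Rightarrow\max\{|G|,1\}$ in the first and $M_n=\sqrt{\log n}+o_{\mathbb P}(1)$ in the second. Su and Zhao (2026) showed that Gaussian approximation over rectangles holds uniformly under (1.1), with $K>1$, exactly when $p_n=o(n^{\tau/2})$. A gap between the correlations and one permits much larger dimensions; see also Chernozhukov and Chetverikov (2026).

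In both of Wu's examples, rare observations displace the maximum without dispersing it. Recall that a finite Gaussian maximum satisfies, for $x>0$,

$$\operatorname{Var}H_n\le1,\qquad \mathbb P(H_n>\mathbb EH_n+x)\le e^{-x^2/2},\qquad \mathbb P\{\pm(H_n-\operatorname{med}H_n)>x\}\le\overline\Phi(x). \tag{1.3}$$

Do these inequalities survive for $M_n$ when Gaussian approximation fails? We prove that the first two hold asymptotically whenever $\mathbb EM_n=o(n^{\tau/4})$, and that the third holds if also $\mathbb EM_n\to\infty$. The threshold $p_n=o(n^{\tau/2})$ for approximation thus becomes $\log p_n=o(n^{\tau/2})$ for concentration. We then bound the location of $M_n$ from the data.

The closest earlier result is that of Bercu, Gassiat and Rio (2002). They use Herbst's method to obtain an exponential inequality and moderate deviations for self-normalized suprema with a square-integrable envelope. For deterministic normalization, the inequalities of Bousquet (2002), Klein and Rio (2005) and Marchina (2021) involve boundedness or envelope moments. Panchenko (2003) needs no envelope, but uses a single random variance factor that is a supremum over all coordinates. In Wu's second example the envelope is of order $n$, so such quantities are far too large.

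Our argument rests on two facts. The normalized entries of the maximizing column form a unit vector, and deleting a row lowers the maximum by at most the corresponding entry. Any increase caused by the deletion is controlled by the column that wins without that row. This column is chosen independently of the row, so marginal moments suffice.

Section 2 contains three lemmas, and Section 3 the concentration theorems. Section 4 treats the sample correlation matrix, Section 5 proves sharpness, and Section 6 considers a fixed population. The positive constants $c,C$ depend only on $\tau$ and $K$ and may change between occurrences.

## 2. A leave-one-out argument

We suppress the index $n$ in proofs. For $A\subset\{1,\dots,n\}$, let $S_{A,j}$ and $V_{A,j}^2$ be the sums in (1.2) restricted to $i\in A$. Write $\mathbb E_i$ for integration over row $i$. The $\varepsilon_i$ are independent fair signs, independent of the data. Ties between maximizers are resolved by the smallest index.

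**LEMMA 2.1 (Denominators).** *For each $\eta\in(0,1)$ there is $c_\eta>0$, depending only on $\eta,\tau,K$, such that $\mu_n\le c_\eta\sqrt n$ implies*

$$\mathbb P\Big(\inf_jV_{A,j}^2<|A|-\eta n\Big)\le e^{-c_\eta n}\qquad\textit{for every }A\subset\{1,\dots,n\}. \tag{2.1}$$

*Without any restriction on $\mu_n$,*

$$\mathbb EM_n^2\le C\log(2p_n). \tag{2.2}$$

PROOF. By monotone convergence we may take $p$ finite. Set $\gamma=\eta/9$, $L=(K/\gamma)^{1/\tau}$ and $h(t)=\min\{t^2,L^2\}$. Then $h$ is $2L$-Lipschitz and $1-\gamma\le\mathbb Eh(X_{ij})\le1$. Define

$$g_{ij}=\mathbb Eh(X_{ij})-h(X_{ij})-\gamma X_{ij}^2,\qquad Q=\max_j\sum_{i\in A}g_{ij}.$$

On the event in (2.1), $Q\ge(1-\gamma)|A|-(1+\gamma)(|A|-\eta n)\ge7\gamma n$.

For an independent copy $X'$, we have $\mathbb Eh(X_{ij})=\gamma+\mathbb E\{h(X'_{ij})-\gamma X_{ij}'^2\}$. Symmetrization and contraction therefore give

$$\mathbb EQ\le\gamma n+2\mathbb E\max_j\sum_{i\in A}\{\varepsilon_ih(X_{ij})-\gamma X_{ij}^2\}\le\gamma n+2\mathbb E\max_j\sum_{i\in A}\{2L\varepsilon_iX_{ij}-\gamma X_{ij}^2\}.$$

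The contraction is applied one sign at a time, using

$$\max_{j,k}\{a_j+a_k+h(t_j)-h(t_k)\}\le\max_{j,k}\{a_j+a_k+2L(t_j-t_k)\}.$$

For any set $D$ of rows, Jensen's inequality conditional on those rows yields

$$\mathbb E\max_j\{2L|S_{D,j}|-\gamma V_{D,j}^2\}\le\gamma n+\mathbb E\max_j\{2L|S_j|-\gamma V_j^2\}\le\gamma n+L^2\mathbb EM^2/\gamma.$$

Splitting $A$ according to the signs, we obtain $\mathbb EQ\le5\gamma n+4L^2\mathbb EM^2/\gamma$. Since $\mathbb EM^2\le\mu\sqrt n$, this is at most $6\gamma n$ for small $c_\eta$.

For $i\in A$, let $Q_i$ omit the $i$th summands from $Q$, and let $j_i$ attain $Q_i$. Then $g_{ij_i}\le Q-Q_i\le1$, and $j_i$ is independent of row $i$. Let $\mathcal F_i$ be generated by the first $i$ rows. The martingale differences of $Q$ vanish for $i\notin A$, and otherwise equal

$$d_i=\mathbb E(Q-Q_i\mid\mathcal F_i)-\mathbb E(Q-Q_i\mid\mathcal F_{i-1}).$$

With $r=1+\tau/2$, they satisfy $d_i\le1+\gamma\le2$ and $\mathbb E(|d_i|^r\mid\mathcal F_{i-1})\le C_\eta$. The inequality $e^z\le1+z+|z|^r$ for $z\le1$ gives

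$$\mathbb Ee^{\lambda(Q-\mathbb EQ)}\le\exp(C_\eta n\lambda^r),\qquad0<\lambda\le1/2.$$

A small fixed $\lambda$ yields $\mathbb P(Q-\mathbb EQ\ge\gamma n)\le e^{-c_\eta n}$, proving (2.1).

For (2.2) we use the method of mixtures of de la Peña, Klass and Lai (2004). From $e^{z-z^2/2}\le1+z+z^2/2$ we get $\mathbb E\exp\{\lambda S_j-\lambda^2(V_j^2+n)/2\}\le1$ for all real $\lambda$. Integration over $\lambda\sim N(0,1/n)$ and the Cauchy–Schwarz inequality give

$$\mathbb E\exp\Big\{\frac{S_j^2}{4(V_j^2+2n)}\Big\}\le\Big(\mathbb E\sqrt{2+V_j^2/n}\Big)^{1/2}\le3^{1/4}.$$

Hoeffding's inequality for $\sum_ih(X_{ij})$, with $\eta=1/2$, gives $\mathbb P(V_j^2<n/2)\le e^{-cn}$. As $S_j^2/V_j^2\le n$, it follows that $\mathbb E\exp(cS_j^2/V_j^2)\le3$. Hence $\exp(c\,\mathbb EM^2)\le3p$. □

For finite $p$, define

$$F=\max_j\frac{|S_j|}{(V_j^2\vee n/2)^{1/2}}\le M,\qquad\Delta_i=F-F_i, \tag{2.3}$$

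where $F_i$ is $F$ evaluated with row $i$ replaced by zero. The next lemma trades squared increments for linear ones, in the spirit of Bousquet (2002).

**LEMMA 2.2 (Deleting a row).** *We have $\sum_i\Delta_i\le F$. For all $b,\lambda>0$,*

$$\sum_i\Delta_i^2\mathbf 1\{\Delta_i\ge-b\}\le1+2b\Big(F-\sum_i\Delta_i\Big),\qquad\mathbb E_i\Delta_i\ge-\frac{2+F_i}{n}, \tag{2.4}$$

$$n\,\mathbb E_i\big[\Delta_i^2\mathbf 1\{\Delta_i<-b\}\big]\le C\{(b\sqrt n)^{-\tau}+n^{-\tau/2}F_i^2\}, \tag{2.5}$$

$$n\,\mathbb E_i\big[(\lambda^2\Delta_i^2\wedge1)\mathbf 1\{\Delta_i<-b\}\big]\le C\{\lambda^2(b\sqrt n)^{-\tau}+\lambda F_i(\lambda/\sqrt n)^{\tau/2}\}. \tag{2.6}$$

PROOF. Let $j$ attain $F$, choose $s=\pm1$ with $sS_j=|S_j|$, and put $u_i=sX_{ij}/(V_j^2\vee n/2)^{1/2}$. Then $\sum_iu_i=F$ and $\sum_iu_i^2\le1$. Deletion cannot increase a denominator, so $\Delta_i\le u_i$. If $\Delta_i\ge-b$, then $(\Delta_i+b)^2\le(u_i+b)^2$, that is,

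$$\Delta_i^2\le u_i^2+2b(u_i-\Delta_i).$$

The right side is nonnegative for every $i$. Summation proves the first part of (2.4).

Now let $k$ attain $F_i$, with sign $s'$ and denominator $d\ge\sqrt{n/2}$, and put $y=s'X_{ik}/d$. Since $(k,s',d)$ does not depend on row $i$,

$$\mathbb E_iy=0,\qquad\mathbb E_iy^2\le2/n,\qquad\mathbb E_i|y|^{2+\tau}\le4Kn^{-1-\tau/2}.$$

Restoring row $i$ in column $k$ shows that $F\ge(F_i+y)/\sqrt{1+y^2}$. Therefore

$$\Delta_i\ge\frac{y}{\sqrt{1+y^2}}-F_i\min\{y^2/2,1\}. \tag{2.7}$$

The first term is at least $y-y^2$, which proves the second part of (2.4).

On $\{\Delta_i<-b\}$, (2.7) implies either $b<|\Delta_i|\le2|y|$ or $|\Delta_i|\le F_i\min\{y^2,2\}$. In the first case, $\Delta_i^2\le|2y|^{2+\tau}b^{-\tau}$. In the second,

$$\Delta_i^2\le4F_i^2|y|^{2+\tau},\qquad\lambda^2\Delta_i^2\wedge1\le(\lambda F_i)^{1+\tau/2}|y|^{2+\tau}.$$

Taking expectations gives (2.5), and gives (2.6) because $F_i\le\sqrt n$. □

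The last lemma adapts the functional inequality of Bobkov (1997), and his tensorization argument, to row deletion. Let $I=\phi\circ\Phi^{-1}$.

**LEMMA 2.3 (Bobkov's inequality with deleted rows).** *For $0<a<1/2$ there is $C_a>0$ such that, with $\nu(z)=|z|+C_az^2$, every measurable function $f$ of the rows with values in $[a,1-a]$ satisfies*

$$I(\mathbb Ef)\le\mathbb E\Big\{I(f)^2+\sum_i\nu(f-f_i)^2\Big\}^{1/2}. \tag{2.8}$$

*Here $f_i$ is $f$ evaluated with row $i$ replaced by zero.*

PROOF. Since $I''=-1/I$, for $s,t\in[a,1-a]$ there is $u$ between them with

$$I(s)+I'(s)(t-s)=I(t)+\frac{(t-s)^2}{2I(u)}.$$

On this interval $I(t)/I(u)=1+O(|t-s|)$. The square of the right side is thus at most $I(t)^2+\nu(t-s)^2$ for suitable $C_a$. For one row, take $s=f(0)$ and $t=f$, average, and use concavity of $I$.

For $n$ rows, apply the induction hypothesis to $\mathbb E_nf$. The one-row case and convexity of $\nu$ give

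$$I(\mathbb E_nf)\le\mathbb E_n\{I(f)^2+\nu(f-f_n)^2\}^{1/2},\qquad\nu(\mathbb E_nf-\mathbb E_nf_i)\le\mathbb E_n\nu(f-f_i)\quad(i<n).$$

Jensen's inequality for the Euclidean norm completes the induction. □

## 3. Two concentration theorems

### 3.1. *Variance and upper tail*

**THEOREM 3.1.** *Assume (1.1), with $p_n\le\infty$, and put $\delta_n(x)=\{(\mu_n+x)/\sqrt n\}^{\tau/(1+\tau)}$. If $x\ge0$ and $\mu_n+x\le c\sqrt n$, then*

$$\operatorname{Var}M_n\le1+C\{\delta_n(0)+\mu_n^2n^{-\tau/2}\}, \tag{3.1}$$

$$\mathbb P\Big(M_n>\mathbb EM_n+x+C\big\{x\delta_n(x)+(\mu_n+x)(x/\sqrt n)^{\tau/2}\big\}\Big)\le e^{-x^2/2}+e^{-cn}. \tag{3.2}$$

*In particular, suppose $\mathbb EM_n=o(n^{\tau/4})$, which holds if $\log p_n=o(n^{\tau/2})$. Then, for every positive sequence $x_n=o(\sqrt n)$ bounded away from zero,*

$$\boxed{\limsup_n\operatorname{Var}M_n\le1,\qquad\mathbb P(M_n>\mathbb EM_n+x_n)\le e^{-(1-o(1))x_n^2/2}.} \tag{3.3}$$

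PROOF. The error terms increase with $\mu_n$, so monotone convergence reduces the proof to finite $p$. By Lemma 2.1, $\mathbb P(F\ne M)\le e^{-cn}$. Thus $\operatorname{Var}M\le\operatorname{Var}F+ne^{-cn}$, and it suffices to study $F$. From (2.4),

$$F_i\le\mathbb E_iF+3/\sqrt n. \tag{3.4}$$

Write $\delta=\delta_n(x)$ and choose $b=\delta/(\mu+x)$, so that $(b\sqrt n)^{-\tau}=\delta$.

For the variance, take $x=0$. By (2.4),

$$\sum_i\Delta_i^2\le1+R,\qquad R=2b\Big(F-\sum_i\Delta_i\Big)+\sum_i\Delta_i^2\mathbf 1\{\Delta_i<-b\}, \tag{3.5}$$

and both terms of $R$ are nonnegative. Equations (2.4), (2.5) and (3.4) give

$$\mathbb ER\le C\{\delta+n^{-\tau/2}(\mu^2+\operatorname{Var}F)\}.$$

The Efron–Stein inequality gives $\operatorname{Var}F\le\sum_i\mathbb E\Delta_i^2\le1+\mathbb ER$. Since $n\ge c^{-2}$, the variance term can be absorbed when $c$ is small. Hence

$$\mathbb ER\le C\{\delta_n(0)+\mu^2n^{-\tau/2}\}, \tag{3.6}$$

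which proves (3.1).

For the tail, let $0<\lambda\le x$ and $\Lambda(\lambda)=\log\mathbb Ee^{\lambda(1+F)}$. The modified logarithmic Sobolev inequality (Boucheron, Lugosi and Massart, 2013, Theorem 6.6) applies whenever $F_i$ does not depend on row $i$. It states that

$$(\lambda\Lambda'-\Lambda)\,\mathbb Ee^{\lambda F}\le\sum_i\mathbb Ee^{\lambda F_i}\psi(\lambda\Delta_i),\qquad\psi(z)=ze^z-e^z+1.$$

We have $\psi(z)\le z^2\max\{1,e^z\}/2$ for all $z$, and $\psi(z)\le z^2\wedge1$ for $z\le0$. By (2.4), the right side is at most

$$\frac{\lambda^2e^{\lambda b}}2\,\mathbb Ee^{\lambda F}\Big\{1+2b\Big(F-\sum_i\Delta_i\Big)\Big\}+\sum_i\mathbb Ee^{\lambda F_i}(\lambda^2\Delta_i^2\wedge1)\mathbf 1\{\Delta_i<-b\}.$$

Since $\Delta_i(e^{\lambda F}-e^{\lambda F_i})\ge0$, (2.4) also gives

$$-\mathbb E\Delta_ie^{\lambda F}\le-\mathbb E\Delta_ie^{\lambda F_i}\le n^{-1}\mathbb E(2+F_i)e^{\lambda F_i}.$$

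By (3.4), Jensen's inequality and $\lambda\le\sqrt n$,

$$\mathbb Ee^{\lambda F_i}\le C\,\mathbb Ee^{\lambda F},\qquad\mathbb E(1+F_i)e^{\lambda F_i}\le C\,\mathbb E(1+F)e^{\lambda F}=C\Lambda'\,\mathbb Ee^{\lambda F}.$$

Combining these bounds with (2.6) and $\lambda b\le\delta$, we obtain

$$\lambda\Lambda'-\Lambda\le(1+C\delta)\lambda^2/2+\lambda\rho(\lambda)\Lambda',\qquad\rho(\lambda)=C\{\lambda b+(\lambda/\sqrt n)^{\tau/2}\}. \tag{3.7}$$

For small $c$ we have $\rho(x)\le1/2$. The positive function $\ell=\Lambda/\lambda$ satisfies $\ell(0+)\le\mu$. Substituting $\Lambda'=\ell+\lambda\ell'$ in (3.7) gives

$$\ell'\le\tfrac12+C\{\delta+\rho(x)\}+2\rho(\lambda)\ell/\lambda.$$

As $\int_0^x\rho(\lambda)\lambda^{-1}d\lambda\le2\rho(x)/\tau$, Gronwall's inequality yields

$$\ell(x)\le\mu+x/2+C\{x\delta+(\mu+x)\rho(x)\}.$$

Markov's inequality gives $\mathbb P\{1+F>\ell(x)+x/2\}\le e^{-x^2/2}$. Because $(\mu+x)xb=x\delta$, this proves (3.2).

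Finally, if $\mu_n=o(n^{\tau/4})$, the correction in (3.2) is $o(x_n)$ at $x=tx_n$ for each fixed $0<t<1$. This proves (3.3). The sufficient condition on $p_n$ follows from (2.2). □

### 3.2. *Isoperimetry for divergent maxima*

One observation can raise a squared self-normalized sum by at most one. A large maximum therefore moves in small steps, which allows a stronger conclusion.

**THEOREM 3.2.** *Assume (1.1), $\mathbb EM_n\to\infty$ and $\mathbb EM_n=o(n^{\tau/4})$. Then $M_n-\mathbb EM_n$ is tight, and each of its subsequential limits has the law of $T(G)$ for a nondecreasing $1$-Lipschitz function $T$. In particular, for every $x>0$ and either sign,*

$$\limsup_n\mathbb P\{\pm(M_n-\operatorname{med}M_n)>x\}\le\overline\Phi(x). \tag{3.8}$$

PROOF. We may take $p_n$ finite at the cost of an $o(1)$ error in $L^1$. Tightness follows from (3.3), and $M-F\to0$ in $L^1$. Suppose $F-\mathbb EF\Rightarrow Y$ along a subsequence.

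We first show that

$$\max_i|\Delta_i|\to_{\mathbb P}0. \tag{3.9}$$

With $b$ and $R$ as in (3.5), we have $\max_i(-\Delta_i)\le b+\sqrt R$, where $b\to0$ and $\mathbb ER\to0$ by (3.6). For the other direction, apply Lemma 2.1 with $\eta=1/4$ to each set $A_i=\{1,\dots,n\}\setminus\{i\}$. With probability tending to one, $V_{A_i,j}^2\ge n/2$ for all $i,j$. On this event,

$$|S_j|\le F_iV_{A_i,j}+|X_{ij}|\le(F_i^2+1)^{1/2}V_j.$$

Thus $F^2\le F_i^2+1$ and $\Delta_i\le1/F$. Since $F\to_{\mathbb P}\infty$, (3.9) follows.

Let $g:\mathbb R\to[a,1-a]$ have two bounded derivatives, and take $f=g(F-\mathbb EF)$ in Lemma 2.3. Taylor's formula and (3.5) give

$$\sum_i\nu(f-f_i)^2\le(1+R)\Big\{|g'(F-\mathbb EF)|+C_{a,g}\big(1\wedge\max_i|\Delta_i|\big)\Big\}^2.$$

Passing to the limit in (2.8), we find

$$I(\mathbb Eg(Y))\le\mathbb E\{I(g(Y))^2+g'(Y)^2\}^{1/2}.$$

Take $g(y)=a+(1-2a)\Phi((t-y)/\sigma)$ and let $a\downarrow0$. For the smoothed distribution function $\Psi_\sigma(t)=\mathbb E\Phi((t-Y)/\sigma)$, the result is

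$$I(\Psi_\sigma(t))\le\sqrt{1+\sigma^2}\,\Psi_\sigma'(t).$$

Hence $T_\sigma=\Psi_\sigma^{-1}\circ\Phi$ is increasing and $\sqrt{1+\sigma^2}$-Lipschitz. As $\sigma\downarrow0$, we have $T_\sigma(G)\Rightarrow Y$, so the medians $T_\sigma(0)$ stay bounded. The Arzelà–Ascoli theorem provides $T$.

The unique median of $T(G)$ is $T(0)$, so $\operatorname{med}M_n-\mathbb EM_n\to T(0)$ along the subsequence. Also $\mathbb P\{\pm(T(G)-T(0))\ge x\}\le\overline\Phi(x)$. This proves (3.8). □

## 4. The sample correlation matrix

Wu's examples show that the population Gaussian maximum gives no upper bound for the location of $M_n$. Its sample counterpart does. Let $\xi_i$ be iid multipliers, independent of the data, with a fixed symmetric law of variance one. With $\bar X_{nj}=S_{nj}/n$, define

$$\widehat H_n=\sup_j\frac{|\sum_i\xi_i(X_{nij}-\bar X_{nj})|}{\{\sum_i(X_{nij}-\bar X_{nj})^2\}^{1/2}},\qquad\widehat w_n=\mathbb E(\widehat H_n\mid\text{data}),\qquad\kappa_\xi=\frac2{\mathbb E|\xi_1|}\ge2. \tag{4.1}$$

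For normal multipliers, as in Chernozhukov, Chetverikov and Kato (2013), $\widehat H_n$ is the Gaussian maximum with the sample correlation matrix, and $\kappa_\xi=\sqrt{2\pi}$. For fair signs, $\kappa_\xi=2$.

These are the classical symmetrization constants for expected suprema of unnormalized sums (Ledoux and Talagrand, 1991). Critical values formed from a resampled mean and a deviation term appear in Arlot, Blanchard and Roquain (2010), for Gaussian or bounded symmetric data.

**THEOREM 4.1.** *Assume (1.1) and $\mathbb EM_n=o(\sqrt n)$, which holds if $\log p_n=o(n)$. For every $\kappa>\kappa_\xi$ and $x>0$,*

$$\limsup_n\mathbb P(M_n>\kappa\widehat w_n+x)\le e^{-x^2/4}. \tag{4.2}$$

*Thus $\kappa\widehat w_n+2\sqrt{\log(1/\alpha)}$ is a critical value of asymptotic level at most $\alpha$.*

PROOF. We may again take $p_n$ finite, since discarding coordinates decreases $\widehat w_n$. Let $A=\{i:\varepsilon_i=1\}$, let $B$ be its complement, and write $\mathbb E_\varepsilon$ for integration over the signs. Put $\widetilde H=\max_j|S_{A,j}-S_{B,j}|/V_j$.

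Represent $\xi_i$ as $\varepsilon_i|\xi_i|$ and apply Jensen's inequality to the magnitudes. The denominators in (4.1) are at most $V_j$, and $\mathbb E|n^{-1}\sum_i\varepsilon_i|\le n^{-1/2}$. Therefore

$$2\mathbb E_\varepsilon\widetilde H\le\kappa_\xi\widehat w+2M/\sqrt n. \tag{4.3}$$

We now select a column using only the rows in $A$. Set

$$D_j^2=(V_{A,j}^2+|B|)\vee n,\qquad Z=\max_j|S_{A,j}|/D_j.$$

Let $k$ attain $Z$ with sign $s$, and put $W=sS_{B,k}/D_k$. Conditional on the signs and the rows in $A$, the variables $X_{ik}$, $i\in B$, are iid and satisfy (1.1). In particular, $\mathbb EW^2\le1$.

Fix a small $\eta>0$. By Lemma 2.1 and the weak law of large numbers, which is uniform under (1.1), the event

$$\mathcal E=\Big\{\min_jV_j^2\ge(1-\eta)n,\quad\min_jV_{B,j}^2\ge|B|-\eta n,\quad V_{B,k}^2\le|B|+\eta n\Big\}$$

has probability tending to one. On $\mathcal E$ we have $V_k^2\le(1+\eta)D_k^2$, and $D_j^2\le V_j^2+\eta n\le V_j^2/(1-\eta)$ for every $j$. Let $j_*$ attain $M$ and put $\Theta=|S_{A,j_*}|/V_{j_*}$. Then

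$$(1-\eta)\Theta\le Z\le(1+\eta)\widetilde H+W\qquad\text{on }\mathcal E. \tag{4.4}$$

Since $j_*$ does not depend on the signs, $\mathbb E_\varepsilon\Theta\ge M/2$ and $\mathbb E_\varepsilon\Theta^2\le(M^2+1)/4$. The Cauchy–Schwarz inequality gives

$$\mathbb E_\varepsilon\Theta\mathbf 1_{\mathcal E^c}=o_{\mathbb P}(1)(M+1),\qquad\mathbb E_\varepsilon|W|\mathbf 1_{\mathcal E^c}=o_{\mathbb P}(1).$$

Average (4.4) over the signs and use (4.3). With probability tending to one,

$$(1-2\eta)M\le(1+\eta)\kappa_\xi\widehat w+2\mathbb E_\varepsilon W+\eta. \tag{4.5}$$

Given the signs and the rows in $A$, the variable $2W$ is a standardized iid sum multiplied by a factor at most $2\sqrt{|B|/n}\to_{\mathbb P}\sqrt2$. Lyapunov's theorem and uniform integrability therefore give

$$\limsup_n\mathbb E(2W-a)_+\le\mathbb E(\sqrt2G-a)_+,\qquad a\in\mathbb R.$$

Here we used that $\mathbb E(\sigma G-a)_+$ is nondecreasing in $\sigma\ge0$. For $t>0$, take $a=t-2/t$. The Markov and Jensen inequalities yield

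$$\limsup_n\mathbb P(2\mathbb E_\varepsilon W>t)\le\frac t2\,\mathbb E(\sqrt2G-a)_+\le\mathbb Ee^{t(\sqrt2G-t)/2}=e^{-t^2/4}.$$

If $(1+\eta)\kappa_\xi\le(1-2\eta)\kappa$, then (4.5) allows us to use $t=(1-2\eta)x-\eta$. Letting $\eta\downarrow0$ proves (4.2). □

## 5. Sharpness

### 5.1. *The constants*

We modify the array of Wu (2026) by shrinking the rare observations and confining them to a few marked rows. Let $k=k_n\to\infty$ be integers with $k\le\log n$, and set

$$p_n=n^{3k^2},\qquad q=n^{-k},\qquad a=\sqrt n\,k^{-3/4},\qquad\theta=kq/n,\qquad v=a^2\theta(1-\theta).$$

Take independent variables $Y_i\sim N(0,1)$, $\zeta_i\sim\text{Bernoulli}(k/n)$ and $B_{ij}\sim\text{Bernoulli}(q)$, and define

$$X_{nij}=\frac{Y_i+a(\zeta_iB_{ij}-\theta)}{\sqrt{1+v}}. \tag{5.1}$$

By the choice of $k_n$, the dimension may exceed polynomial growth as slowly as desired.

**THEOREM 5.1.** *The array (5.1) has mean zero, unit variances and uniformly bounded marginal moments of every fixed order. Moreover,*

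$$M_n-\mathbb EM_n\Rightarrow G,\qquad\operatorname{Var}M_n\to1,\qquad\mathbb EM_n=k^{1/4}+o(1). \tag{5.2}$$

*The mean $\widehat w_n$ and each fixed conditional quantile of $\widehat H_n$ equal $k^{1/4}/\kappa_\xi+O_{\mathbb P}(1)$.*

*Hence the constants in (3.3) and (3.8) are sharp, and the probability in (4.2) tends to one for every $\kappa<\kappa_\xi$. At every nominal level in $(0,1)$, the unadjusted multiplier bootstrap test rejects the true mean with probability tending to one.*

PROOF. The moment assertion follows from $a^r\theta\le n^{r/2-k}\to0$ for fixed $r$.

Let $\mathcal A=\{i:\zeta_i=1\}$ and $N=|\mathcal A|=k+O_{\mathbb P}(\sqrt k)$. Given $\mathcal A$ with $N\le2k$, each subset of $\mathcal A$ equals $\{i\in\mathcal A:B_{ij}=1\}$ with probability at least $q^{2k}$, independently over $j$. The probability that some subset is missed is at most $4^k\exp(-n^{k^2})\to0$. Outside an event of vanishing probability, the distinct columns are therefore, up to a common factor,

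$$x_i^A=Y_i-a\theta+a\mathbf 1\{i\in A\},\qquad A\subset\mathcal A.$$

Put $G_n=n^{-1/2}\sum_i(Y_i-a\theta)$, so that $G_n\Rightarrow G$. Since $\sum_{i\in\mathcal A}|Y_i-a\theta|=O_{\mathbb P}(k)$, we have, uniformly in $A$,

$$n^{-1/2}\sum_ix_i^A=G_n+k^{-3/4}|A|,\qquad n^{-1}\sum_i(x_i^A)^2=1+O_{\mathbb P}(k^{-1/2}). \tag{5.3}$$

Consequently,

$$M_n=(G_n+k^{-3/4}N)\{1+O_{\mathbb P}(k^{-1/2})\}=k^{1/4}+G_n+o_{\mathbb P}(1).$$

As $\log p_n\le3(\log n)^3$, Theorem 3.1 gives $\limsup\operatorname{Var}M_n\le1$. Uniform integrability and Fatou's lemma now prove (5.2).

The second relation in (5.3) remains true after centering the column. The numerator in (4.1), divided by $\sqrt n$, is the absolute value of

$$n^{-1/2}\sum_i\xi_i(Y_i-a\theta)-\bar\xi\,(G_n+k^{-3/4}|A|)+k^{-3/4}\sum_{i\in A}\xi_i,\qquad\bar\xi=n^{-1}\sum_i\xi_i.$$

The maximum over $A$ of the absolute value of the first two terms has conditional $L^2$ norm $O_{\mathbb P}(1)$. For the third term,

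$$\max_{A\subset\mathcal A}\Big|\sum_{i\in A}\xi_i\Big|=\frac12\sum_{i\in\mathcal A}|\xi_i|+\frac12\Big|\sum_{i\in\mathcal A}\xi_i\Big|,$$

which is within $\sqrt N$ of $N/\kappa_\xi$ in conditional $L^2$. Thus $\widehat H_n-k^{1/4}/\kappa_\xi$ has conditional $L^2$ norm $O_{\mathbb P}(1)$. The remaining assertions follow. □

Other bootstrap failures are known. Das (2026) gives examples in which the empirical bootstrap accepts with probability tending to one. Imai (2026) shows that estimated standard errors can cause undercoverage when the dimension grows rapidly. In (5.1), the sample variances are uniformly consistent and the ratio of the statistic to its critical value tends to $\kappa_\xi$.

### 5.2. *The dimension*

**THEOREM 5.2.** *There are arrays satisfying (1.1) with $K=9$ and the following properties.*

*(i) For any prescribed $p_n\to\infty$ with $p_n\le2^n$, eventually $\operatorname{Var}M_n\ge cn^{-\tau/2}\log p_n$.*

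*(ii) For $p_n=\lceil(9/8)^n\rceil$, eventually $\operatorname{Var}M_n\ge cn$.*

*Hence $\log p_n=o(n^{\tau/2})$ cannot be replaced by $\log p_n=O(n^{\tau/2})$ in Theorem 3.1, for any $0<\tau\le2$.*

PROOF. For (i), standardize $r_i\varepsilon_{ij}$, where the $\varepsilon_{ij}$ are independent fair signs. The $r_i$ are iid, independent of the signs, and equal $\sqrt n$ with probability $n^{-1-\tau/2}$ and $1$ otherwise. Then (1.1) holds with $K=2$. Let $N$ count the large $r_i$. The standard lower bound for maxima of independent binomials gives

$$m:=\mathbb E(M_n\mid N=0)=n^{-1/2}\,\mathbb E\max_j\Big|\sum_i\varepsilon_{ij}\Big|\ge c\sqrt{\log p_n}.$$

On $\{N=1\}$ every denominator is $\sqrt{2n-1}$, and each numerator changes by at most $\sqrt n$. So $\mathbb E(M_n\mid N=1)\le(m+1)\sqrt{n/(2n-1)}$. For large $n$ it follows that

$$\operatorname{Var}M_n\ge c\,\mathbb P(N=0)\mathbb P(N=1)m^2\ge cn^{-\tau/2}\log p_n.$$

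For (ii), standardize iid entries that equal $1/n$ with probability $8/9$ and $\pm1$ otherwise, with the two signs weighted to give mean zero. This is possible for $n\ge8$, and the standardized entries are bounded by $3$. With probability tending to $1-e^{-1}$, some column contains no entry $\pm1$, and then $M_n=\sqrt n$.

The probability that some column has at least $n/2$ entries $\pm1$ is at most $p_n2^n9^{-n/2}\to0$. A column with $l\ge1$ such entries has $|S_j|/V_j\le(l+1)/\sqrt l$. Thus $M_n\le\sqrt{n/2}+1$ with probability tending to $e^{-1}$, proving (ii).

For the last assertion, use (i) with $\log p_n$ a large multiple of $n^{\tau/2}$ when $\tau<2$, and use (ii) when $\tau=2$. □

## 6. A fixed population

Theorem 4.1 of Wu (2026) exhibits one population with a finite Gaussian supremum and divergent $M_n$. The next result identifies the scales on which any fixed population has Gaussian logarithmic tails.

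**THEOREM 6.1.** *Let the rows be the first $p_n\le\infty$ coordinates of iid sequences whose law is independent of $n$ and satisfies (1.1). If $x_n\to\infty$ and $x_n=o(\sqrt n)$, then*

$$x_n^{-2}\log\mathbb P(M_n>tx_n)\to-t^2/2\ \textit{ for all }t>0\quad\Longleftrightarrow\quad M_n/x_n\to_{\mathbb P}0. \tag{6.1}$$

*If $M_n$ is tight, then $\sup_n\mathbb E\exp(\beta M_n^2)<\infty$ for some $\beta>0$.*

PROOF. The forward implication is immediate. If $M_n/x_n\to_{\mathbb P}0$, bounded convergence gives $\mu_n=o(\sqrt n)$. By (3.1),

$$|\mathbb EM_n-\operatorname{med}M_n|\le(\operatorname{Var}M_n)^{1/2}\le2+o(\mu_n).$$

Hence $\mu_n=O(1+\operatorname{med}M_n)=o(x_n)$, and (3.2) gives the required upper bound. For the lower bound, use the first coordinate. Shao (1997, Theorem 3.1) shows that $x_n^{-2}\log\mathbb P(S_{n1}/V_{n1}\ge x_n)\to-1/2$ for every such sequence and every fixed centered law of finite positive variance.

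If $M_n$ is tight, the same argument bounds $\mu_n$. For large $n$, (3.2) then gives $\mathbb P(M_n>C'x)\le2e^{-x^2/2}$ on a range $1\le x\le c'\sqrt n$, with $c',C'$ independent of $n$. Since $M_n\le\sqrt n$, the last assertion follows. □

Unlike the moderate deviation theorem of Bercu, Gassiat and Rio (2002), (6.1) needs no envelope, although it uses marginal moments above two. The last assertion is an analogue for maxima of the theorem of Giné, Götze and Mason (1997) that tight scalar self-normalized sums are uniformly sub-Gaussian.

## 7. Implications and scope

Theorems 3.1 and 3.2 also hold for the positive part of the signed maximum, with $\mu_n$ and the upper growth conditions still referring to (1.2). Replace $|S_j|$ by $(S_j)_+$ in (2.3). In Lemma 2.2, take $u_i=0$ when $F=0$ and $y=0$ when $F_i=0$.

The largest absolute Student statistic is $f_n(M_n)$, where $f_n(u)=u\sqrt{(n-1)/(n-u^2)}$. Since $f_n'\to1$ uniformly for $u=o(\sqrt n)$, the conclusions (3.8) and (4.2) carry over to it. So does the tail bound in (3.3), centered at $f_n(\mathbb EM_n)$.

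Divergence cannot be omitted from Theorem 3.2. In Wu's array (2.1), take $q_n=n^{-4}$ and $p_n=\lceil n^3\log2\rceil$. The total number of rare observations is asymptotically Poisson with mean $\log2$, and with probability tending to one no column contains two. His expansion (2.12) gives $M_n\Rightarrow\max\{|G|,B\}$, where $B$ is an independent Bernoulli$(1/2)$ variable. The limiting distribution function is $\Phi(t)-1/2$ on $(0,1)$. A representation as $T(G)$ would require $\phi(t)\ge I(\Phi(t)-1/2)$, which fails near $t=1$.

The same array shows that self-normalization is essential. The maximum of $|S_{nj}|/\sqrt n$ is of order $\sqrt n$ with probability tending to one half, and is of order one otherwise.

There is no lower-tail counterpart of (3.3) over the full range. In Theorem 5.2(i), Markov's inequality on $\{N=1\}$ gives

$$\mathbb P\big(M_n<\mathbb EM_n-c\sqrt{\log p_n}\big)\ge cn^{-\tau/2},$$

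which exceeds every sub-Gaussian bound when $\log p_n/\log n\to\infty$. Finally, only the factor $\kappa_\xi$ in Theorem 4.1 is proved to be optimal. We have not determined the best additive term.
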